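\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CF}{C_{\mathcal F}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diverg}{\operatorname{div}}

\title{An elementary proof of the oracle inequality\\ for data driven graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph Laplacian estimates the Laplace-Beltrami operator well only if its bandwidth is well chosen. Chazal, Giulini and Michel \cite{CGM16} gave an oracle inequality for the bandwidth selected by Lepski's method. We give a short, self-contained proof of this inequality, for the same procedure and with slightly better constants. Talagrand's inequality is replaced by a telescoping sum, following an idea of Rakhlin and Sridharan \cite{RS15}. Deviations are controlled for one bandwidth at a time, and a Lipschitz bound takes the place of the Taylor expansions.
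\end{abstract}

\section{Introduction}

Many methods of manifold learning rest on the convergence of graph Laplacians to the Laplace-Beltrami operator, see for instance \cite{BN05,GK06}. Given a sample $X_1,\dots,X_n$ on a $d$-dimensional submanifold $M$ of $\R^m$ and a function $f:M\to\R$, the unnormalized graph Laplacian with bandwidth $h$ is
\[
\hat\Delta_hf(y)=\frac1{nh^{d+2}}\sum_{i=1}^nK\Big(\frac{y-X_i}h\Big)\big[f(X_i)-f(y)\big],
\qquad K(y)=\frac{e^{-|y|^2/4}}{(4\pi)^{d/2}},
\]
where $|\cdot|$ is the Euclidean norm. Chazal, Giulini and Michel \cite{CGM16} choose $h$ by a version of Lepski's method due to Lacour and Massart \cite{LM15}. Their main result, \cite[Theorem 3.1]{CGM16}, states that with high probability the selected estimator achieves the best compromise between a bias term and a variance term. Lepski's method has since been used with graph Laplacians in regression \cite{SBP23}, but we know of no other proof of this theorem.

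The difficulty lies in the probability bound, which is of the form $\exp(-c\min\{\sqrt n,h^{-d}\})$ for each bandwidth. The usual Hoeffding and Bernstein inequalities in Hilbert spaces \cite{Pin94} only involve the total variance, and so they miss the factor $h^{-d}$. The proof in \cite{CGM16}, like the one in \cite{LM15}, therefore relies on Talagrand's inequality for suprema of empirical processes, in a form derived from \cite{KR05}. That inequality is applied to each estimator and to each difference of two estimators. Its parameters are computed from second order expansions of $f$.

Our proof is simpler in three ways.
\begin{enumerate}
\item No concentration theorem is used. A telescoping sum bounds the norm of the stochastic error by a real martingale, to which we apply $e^x\le1+x+x^2$ and Markov's inequality.
\item Differences of estimators need no probabilistic treatment. One event for each bandwidth and the triangle inequality are enough.
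\item The function $f$ is not expanded. Both kernel integrals that we need come from one computation, which only uses that $f$ is bounded and Lipschitz.
\end{enumerate}

The reduction to a real martingale is an idea of Rakhlin and Sridharan \cite[eq.~(3)]{RS15}, who obtain it from the regret bound for projected gradient descent; see also \cite{CM21}. We carry it out with Huber's function, a standard potential in the analysis of dual averaging \cite{Nes09}, and shift its argument so that centering the variables costs nothing. Deviation bounds of the resulting type are not new: besides Talagrand's inequality, they can be approached by PAC-Bayesian arguments \cite{CG18} or by log-determinant supermartingales \cite{Jan26}. We keep three elementary steps of \cite{LM15,CGM16}, and prove them again: the comparison of the kernel with a flat Gaussian (see also \cite{GK06}), the Cauchy-Schwarz bound on directional variances, and the comparison \eqref{eq:compare} of the selected estimator with a fixed one.

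Section~\ref{sec:lepski} describes the procedure and bounds the kernel integrals. Section~\ref{sec:results} states the results, Section~\ref{sec:proof} proves the oracle inequality, and Section~\ref{sec:disc} comments on the argument. The appendices recall why the geometric constants exist and deduce the rate of convergence.

\section{Lepski's procedure for the graph Laplacian}\label{sec:lepski}

Throughout, $M\subset\R^m$ is a smooth compact $d$-dimensional submanifold without boundary, and $\mu$ is its volume measure. The points $X_1,\dots,X_n$ are independent, and their common law $\mathrm P$ has a bounded density $p$ with respect to $\mu$. We write $\|\cdot\|$ for the norm of $L^2(M)=L^2(M,\mu)$.

Let $\mathcal E_x:T_xM\simeq\R^d\to M$ be the exponential map at $x$, and let $J_x=\sqrt{\det(g_{ij})}$ be the density of $\mu$ in normal coordinates. The procedure is defined in terms of positive constants $C,C_1,r,\rho$, with $r$ at most the injectivity radius, such that for all $x\in M$ and $|v|<r$,
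\begin{equation}\label{eq:geom}
|J_x(v)-1|\le C_1|v|^2,\qquad
\tfrac12|v|^2\le|v|^2-C|v|^4\le|\mathcal E_x(v)-x|^2\le|v|^2,
\end{equation}
and such that the chart $U_x=\mathcal E_x(\{|v|<r\})$ contains every $y\in M$ with $|y-x|<\rho$. Any such choice is allowed. As in \cite{CGM16}, $\mathcal H\subset(0,1]$ is a finite set of bandwidths satisfying
\begin{equation}\label{eq:adm}
2\sqrt{d+4}\;h\sqrt{\log(1/h)}\le\rho .
\end{equation}
All sums, maxima and minima over bandwidths are taken in $\mathcal H$.

\subsection{The selection rule}

Given $0<a\le b$ and a variance term $V$, the selected bandwidth $\hat h$ is a minimizer of $B(h)+bV(h)$, where
\[
B(h)=\max_{h'\le h}\Big[\|\hat\Delta_{h'}f-\hat\Delta_hf\|^2-aV(h')\Big]_+ .
\]

\subsection{The variance term for Lipschitz functions}

We assume that $f$ is $\mathcal C^1$ and that, for some $\CF>0$,
\begin{equation}\label{eq:f}
|f|\le\CF,\qquad|\nabla f|\le\CF .
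\end{equation}
In \cite{CGM16}, the constant $\CF$ in the variance term bounds $f$ and its partial derivatives in all normal coordinate systems, up to order two in the proof of the oracle inequality. This implies \eqref{eq:f}, as one sees by taking a coordinate axis along $\nabla f$.

We use exactly the constants of \cite{CGM16}, although several of their terms will not be needed. Let $K_d(u)=(4\pi)^{-d/2}e^{-|u|^2/4}$ be the density of $\mathcal N(0,2I_d)$, let $\|K_d\|_2$ be its norm in $L^2(\R^d)$, and set $\omega_d=3\cdot2^{d/2-1}$,
\begin{align*}
D_j&=\frac1{(4\pi)^d}\int_{\R^d}\Big(\frac C2|u|^{j+2}+C_1|u|^j\Big)e^{-|u|^2/4}\dd u,\\
\tilde D_j&=\frac1{(4\pi)^{d/2}}\int_{\R^d}\Big(\frac C4|u|^{j+2}+C_1|u|^j\Big)e^{-|u|^2/8}\dd u,\\
\alpha_d(h)&=h^2\Big(D_4+\frac32\omega_d\|K_d\|_2^2+\frac{2\mu(M)}{(4\pi)^d}\Big)+\frac{h^4D_6}4,\\
\beta_d(h)&=h\Big(\omega_d+\frac{2\mu(M)}{(4\pi)^{d/2}}\Big)+h^2\tilde D_3+\frac{h^3\tilde D_4}2 .
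\end{align*}
The variance term $V$ and its $L^1$ counterpart $I$ are
\[
V(h)=\frac{2\CF^2}{nh^{d+2}}\big[\omega_d\|K_d\|_2^2+\alpha_d(h)\big],
\qquad
I(h)=\frac{\CF}h\big[\omega_d+\beta_d(h)\big].
\]
Finally, write $\hat\Delta_hf=\frac1n\sum_ik_h(X_i,\cdot)$, with
\[
k_h(x,y)=\frac1{h^{d+2}}K\Big(\frac{y-x}h\Big)\big[f(x)-f(y)\big].
\]

\begin{prop}\label{prop:kernel}
For all $x\in M$ and $h\in\mathcal H$,
\[
\int_M|k_h(x,y)|\dd\mu(y)\le I(h),\qquad\int_Mk_h(x,y)^2\dd\mu(y)\le nV(h).
\]
\end{prop}

\begin{proof}
If $y\notin U_x$, then $e^{-|y-x|^2/4h^2}\le e^{-\rho^2/4h^2}\le h^{d+4}$ by \eqref{eq:adm}, so
\begin{equation}\label{eq:far}
|k_h(x,y)|\le2\CF(4\pi)^{-d/2}h^2 .
\end{equation}
On $U_x$, put $y=\mathcal E_x(hu)$. Then $\mathrm d\mu(y)=h^dJ_x(hu)\dd u$ and $|f(x)-f(y)|\le\CF h|u|$. By \eqref{eq:geom}, the number $t=|y-x|^2/h^2$ satisfies $t\ge|u|^2/2$ and $0\le|u|^2-t\le Ch^2|u|^4$. The mean value theorem for $t\mapsto e^{-qt/4}$ and the bound on $J_x$ give, for $q=1,2$,
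\begin{equation}\label{eq:near}
\Big|K\Big(\frac{y-x}h\Big)^qJ_x(hu)-K_d(u)^q\Big|
\le\frac{h^2}{(4\pi)^{qd/2}}\Big(\frac{qC}4|u|^4+C_1|u|^2\Big)e^{-q|u|^2/8}.
\end{equation}
Multiplied by $|u|^q$, the right side has integral $h^2\tilde D_3$ for $q=1$ and $h^2D_4$ for $q=2$. Moreover $\int|u|K_d\le\sqrt{2d}$ and $\int|u|^2K_d^2=d\|K_d\|_2^2$. Adding the contribution of \eqref{eq:far}, we get
\begin{align*}
\int_M|k_h(x,y)|\dd\mu(y)&\le\frac{\CF}h\Big[\sqrt{2d}+h^2\tilde D_3+\frac{2\mu(M)}{(4\pi)^{d/2}}h^3\Big],\\
\int_Mk_h(x,y)^2\dd\mu(y)&\le\frac{\CF^2}{h^{d+2}}\Big[d\|K_d\|_2^2+h^2D_4+\frac{4\mu(M)}{(4\pi)^d}h^{d+6}\Big].
\end{align*}
Both claims follow term by term, since $h\le1$ and $\sqrt{2d}\le d+1\le\omega_d$.
\end{proof}

\section{Results}\label{sec:results}

The quantity to be estimated is $s=p\Delta_{\mathrm P}f$, where $\Delta_{\mathrm P}$ is the weighted Laplace-Beltrami operator. Its form plays no role in the oracle inequality, so for now $s$ is any fixed element of $L^2(M)$. Define the approximation term
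\[
D(h)=\max\Big\{\|s-\E\hat\Delta_hf\|,\ \max_{h'\le h}\|\E\hat\Delta_{h'}f-\E\hat\Delta_hf\|\Big\}
\]
and the exponent
\begin{equation}\label{eq:gamma}
\gamma_d(h)=\frac1{h^d\|p\|_\infty}\,\frac{\omega_d\|K_d\|_2^2+\alpha_d(h)}{(\omega_d+\beta_d(h))^2}
=\frac{nV(h)}{2\|p\|_\infty I(h)^2}.
\end{equation}

\begin{thm}\label{thm:oracle}
Assume \eqref{eq:f} and $4<a\le b$. Put $\epsilon=\sqrt a/2-1$ and
\[
\eta(h)=\exp\Big(-\frac12\min\big\{\epsilon\sqrt n,\ \epsilon^2\gamma_d(h)\big\}\Big).
\]
For every $h_0\in\mathcal H$, with probability at least $1-\sum_{h\le h_0}\eta(h)$,
\[
\|s-\hat\Delta_{\hat h}f\|\le\min_{h\le h_0}\Big\{\frac83D(h)+\frac{13}6\sqrt{bV(h)}\Big\}.
\]
\end{thm}

Theorem 3.1 of \cite{CGM16} asserts that, for $s=p\Delta_{\mathrm P}f$,
\[
\|s-\hat\Delta_{\hat h}f\|\le\min_{h\in\mathcal H}\Big\{3D(h)+(1+\sqrt2)\sqrt{bV(h)}\Big\}
\]
with probability at least $1-2\sum_h\delta(h)$, where
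\[
\delta(h)=\sum_{h'\le h}\max\Big\{e^{-\min\{\epsilon^2,\epsilon\}\sqrt n/24},\ e^{-\epsilon^2\gamma_d(h')/3}\Big\}.
\]
For $a>4$ this follows by taking $h_0=\max\mathcal H$, because $8/3<3$, $13/6<1+\sqrt2$ and $\eta(h)\le\delta(h)$. For $a\le4$ we have $\epsilon\le0$ and $\delta(h)\ge1$, so there is nothing to prove.

For completeness we also recover the rate of convergence of \cite[Theorem 3.3]{CGM16}. Let $\mathcal F$ be the class of $\mathcal C^3$ functions whose partial derivatives of orders $0$ to $3$ are bounded by $\CF$ in all normal coordinate systems. The next two statements, proved in the last appendix, concern the target\footnote{This is the value of the Gaussian integral that represents $p\Delta_{\mathrm P}f$ in the proofs of \cite{CGM16}. Equation (2) of that paper differs from it by a sign and a factor $2$. Theorem~\ref{thm:oracle} covers both conventions.}
\begin{equation}\label{eq:target}
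s=p\Delta_{\mathrm P}f=p\diverg\nabla f+2\langle\nabla p,\nabla f\rangle .
\end{equation}

\begin{prop}\label{prop:bias}
If $f\in\mathcal F$ and $p$ is $\mathcal C^2$, then $D(h)\le c\,\CF h$ for $h\in\mathcal H$, where $c$ depends only on $M$, the geometric constants and the $\mathcal C^2$ norm of $p$.
\end{prop}

\begin{thm}\label{thm:rate}
Let $f\in\mathcal F$, let $p$ be $\mathcal C^2$, and fix $4<a\le b$. For the grid
$\mathcal H=\{e^{-k}:\lceil\log\log n\rceil\le k\le\lfloor\log n\rfloor\}$, as $n\to\infty$,
\[
\Big(\E\|p\Delta_{\mathrm P}f-\hat\Delta_{\hat h}f\|^2\Big)^{1/2}=O\big(n^{-\frac1{d+4}}\big).
\]
\end{thm}

\section{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof}

The probabilistic part of the proof is the following lemma.

\begin{lem}\label{lem:dev}
Let $Z_1,\dots,Z_n$ be i.i.d.\ in a real separable Hilbert space, with mean $\bar z$, and let $\gamma,\epsilon>0$. Suppose that $\|Z_1\|^2\le1/n$ and that $\E\langle u,Z_1\rangle^2\le1/(2n\gamma)$ whenever $\|u\|\le1$. Then
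\[
\mathbb P\Big[\Big\|\sum_{i=1}^n(Z_i-\bar z)\Big\|>1+\epsilon\Big]
\le\exp\Big(-\frac12\min\{\epsilon\sqrt n,\ \epsilon^2\gamma\}\Big).
\]
\end{lem}

\begin{proof}
Smooth the norm near the origin by setting
\[
\phi(w)=\min_{t\ge1}\frac12\Big(t+\frac{\|w\|^2}t\Big)
=\begin{cases}(1+\|w\|^2)/2&\text{if }\|w\|\le1,\\ \|w\|&\text{if }\|w\|\ge1.\end{cases}
\]
Then $\phi(w)\ge\|w\|$, and $\phi$ is convex, being an increasing convex function of the norm. The minimum is attained at $t=\max\{1,\|w\|\}$, and the gradient at $w$ is $u=w/t$, which lies in the unit ball. Using this same $t$ at the point $w+z$ gives the first inequality below, and convexity gives the second:
\[
\phi(w+z)\le\phi(w)+\langle u,z\rangle+\tfrac12\|z\|^2,
\qquad
\phi(w+\bar z)\ge\phi(w)+\langle u,\bar z\rangle .
\]
Let $S_i=\sum_{j\le i}(Z_j-\bar z)$. Take $w=S_{i-1}-\bar z$ and $z=Z_i$, and subtract:
\[
\phi(S_i)-\phi(S_{i-1})\le\langle u_i,Z_i-\bar z\rangle+\frac1{2n},
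\qquad u_i=\nabla\phi(S_{i-1}-\bar z).
\]
Since $\phi(0)=1/2$, summing over $i$ yields
\begin{equation}\label{eq:path}
\|S_n\|\le1+N,\qquad N=\sum_{i=1}^n\langle u_i,Z_i-\bar z\rangle .
\end{equation}

Let $\lambda=\min\{\sqrt n,\epsilon\gamma\}$. For a fixed $u$ in the unit ball, $\xi=\lambda\langle u,Z_i\rangle$ lies in $[-1,1]$, so
\[
\E e^{\xi}\le1+\E\xi+\E\xi^2\le\exp\Big(\E\xi+\frac{\lambda^2}{2n\gamma}\Big).
\]
As $u_i$ depends only on $Z_1,\dots,Z_{i-1}$, integrating out $Z_n,\dots,Z_1$ in turn gives $\E e^{\lambda N}\le e^{\lambda^2/(2\gamma)}\le e^{\lambda\epsilon/2}$. By Markov's inequality, $\mathbb P[N>\epsilon]\le e^{-\lambda\epsilon/2}$.
\end{proof}

\paragraph{Deviation of one estimator.}
Let $h\in\mathcal H$ and let $u\in L^2(M)$ with $\|u\|\le1$. By the Cauchy-Schwarz inequality and Proposition~\ref{prop:kernel},
\[
\langle u,k_h(x,\cdot)\rangle^2\le I(h)\int_M|k_h(x,y)|\,u(y)^2\dd\mu(y).
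\]
Integrate against $p(x)\dd\mu(x)$. Since $|k_h|$ is symmetric, this gives $\E\langle u,k_h(X_1,\cdot)\rangle^2\le\|p\|_\infty I(h)^2$. By Proposition~\ref{prop:kernel} and \eqref{eq:gamma}, the vectors $Z_i=k_h(X_i,\cdot)/(n\sqrt{V(h)})$ therefore satisfy the assumptions of Lemma~\ref{lem:dev} with $\gamma=\gamma_d(h)$. Recall that $1+\epsilon=\sqrt a/2$. By a union bound, with probability at least $1-\sum_{h\le h_0}\eta(h)$,
\begin{equation}\label{eq:event}
\|\hat\Delta_hf-\E\hat\Delta_hf\|\le\tfrac12\sqrt{aV(h)}\qquad\text{for all }h\le h_0 .
\end{equation}

\paragraph{The selected estimator.}
Suppose that \eqref{eq:event} holds and fix $h\le h_0$. Write $D=D(h)$, $\sigma=\sqrt{bV(h)}$ and $A=D+\sigma/2$. The triangle inequality gives $\|s-\hat\Delta_hf\|\le A$. Together with $(x+y)^2\le\frac43x^2+4y^2$, it also gives, for $h'\le h$,
\[
\|\hat\Delta_{h'}f-\hat\Delta_hf\|^2\le\Big(A+\tfrac12\sqrt{aV(h')}\Big)^2\le\tfrac43A^2+aV(h').
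\]
Hence $B(h)\le\frac43A^2$. Now the criterion $B+bV$ is no larger at $\hat h$ than at $h$, so
\begin{equation}\label{eq:compare}
\|\hat\Delta_{\hat h}f-\hat\Delta_hf\|^2\le B(\max\{h,\hat h\})+aV(\min\{h,\hat h\})\le2\big[B(h)+bV(h)\big].
\end{equation}
The right side is at most $\frac83A^2+2\sigma^2=\frac83(D^2+D\sigma+\sigma^2)\le\frac{25}9(D+\sigma)^2$. We conclude that
\[
\|s-\hat\Delta_{\hat h}f\|\le A+\tfrac53(D+\sigma)=\tfrac83D+\tfrac{13}6\sigma,
\]
which proves Theorem~\ref{thm:oracle}.\qed

\section{Discussion}\label{sec:disc}

Talagrand's inequality controls all directions of the unit ball at once. Inequality \eqref{eq:path} shows that here it is enough to follow one direction $u_i$ at each step, chosen before $X_i$ is observed. This is why the directional variance, and with it the factor $h^{-d}$, appears in the exponent. The shortcut is available because the penalty $V(h)$ comes from a uniform bound on $\|k_h(x,\cdot)\|^2$, and not only from a bound on its mean.

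We bound $B(h)$ by a bias term plus a variance term, whereas \cite[Proposition 4.2]{CGM16} aims at $B(h)\le2D(h)^2$. The weaker bound suffices, since \eqref{eq:compare} contains $V(h)$ anyway. It also avoids a small slip in the proof of that proposition, where a quantity that the preceding estimates bound by $8(1+\epsilon)^2V(h')$ is said to be at most $4(1+\epsilon)^2V(h')$. Theorem~\ref{thm:oracle} confirms that the oracle inequality holds with the announced value of $\epsilon$.

The penalty still depends on constants of $M$ that are unknown in practice. The calibration of $a$ and $b$, discussed in \cite{LM15,CGM16}, is not addressed here.

\section*{Appendix: existence of the geometric constants}

The existence of $C,C_1,r,\rho$ is classical, see \cite[Proposition 2.2]{GK06}. We recall the argument. Let $\kappa>0$ bound the second fundamental form of $M$, and take $0<r\le1/\kappa$ smaller than the injectivity radius. A unit speed geodesic $c$ has $|c''|\le\kappa$, so
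\[
\langle c'(t),c'(0)\rangle=1-\tfrac12|c'(t)-c'(0)|^2\ge1-\tfrac12\kappa^2t^2 .
\]
Integrating, we get $t\ge|c(t)-c(0)|\ge t-\kappa^2t^3/6\ge0$ for $0\le t\le r$. Squaring gives the second part of \eqref{eq:geom} with $C=\kappa^2/3$.

At the origin of normal coordinates, $g_{ij}=\delta_{ij}$ and the first derivatives of $g_{ij}$ vanish. Taylor's formula and the compactness of $M$ then provide $C_1$. Finally, $|y-x|$ has a positive minimum on the compact set of pairs at geodesic distance at least $r$, and $\rho$ can be any positive number not exceeding this minimum.

\section*{Appendix: Proofs for the rate of convergence}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:oracle}.

\subsection*{Proof of Proposition~\ref{prop:bias}}

By homogeneity we may take $\CF=1$. Fix $x\in M$; all the implied constants below are uniform in $x$ and $h$. Let $G(v)=[f(\mathcal E_x(v))-f(x)]\,p(\mathcal E_x(v))$ for $|v|<r$, and $G(v)=0$ otherwise. In
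\[
\E\hat\Delta_hf(x)=\int_Mk_h(y,x)\,p(y)\dd\mu(y),
\]
the complement of $U_x$ contributes $O(h^2)$ by \eqref{eq:far}. Since $G(hu)=O(h|u|)$, inequality \eqref{eq:near} with $q=1$ then gives
\[
\E\hat\Delta_hf(x)=\frac1{h^2}\int_{\R^d}K_d(u)\,G(hu)\dd u+O(h).
\]
By Taylor's formula, with all derivatives taken at $x$,
\[
G(v)=p(x)\langle\nabla f,v\rangle+\langle\nabla f,v\rangle\langle\nabla p,v\rangle+\tfrac12p(x)\nabla^2f(v,v)+O(|v|^3).
\]
This remains true for $|v|\ge r$, where every term is $O(|v|^3)$. The density $K_d$ has mean $0$ and covariance $2I_d$, so $\E\hat\Delta_hf(x)=s(x)+O(h)$ with $s$ as in \eqref{eq:target}. The claim follows from $D(h)\le2\max_{h'\le h}\|s-\E\hat\Delta_{h'}f\|$.\qed

\subsection*{Proof of Theorem~\ref{thm:rate}}

For large $n$, the grid satisfies \eqref{eq:adm} and contains $h_0=e^{-\lceil(\log n)/(d+4)\rceil}$. By Proposition~\ref{prop:bias} and the definition of $V$, both $D(h_0)^2$ and $V(h_0)$ are $O(n^{-2/(d+4)})$.

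For $h\le h_0$ we have $\gamma_d(h)\ge c_1h^{-d}\ge c_1n^{1/5}$, with $c_1>0$ independent of $n$. The exceptional event of Theorem~\ref{thm:oracle} thus has probability at most $(\log n)\exp(-c_2n^{1/5})$ for some $c_2>0$. On that event we use Proposition~\ref{prop:kernel} and $\min\mathcal H\ge1/n$, which give $\|\hat\Delta_{\hat h}f\|^2\le\max_hnV(h)=O(n^{d+2})$. Therefore
\[
\E\|s-\hat\Delta_{\hat h}f\|^2=O\big(n^{-\frac2{d+4}}\big)+O\big(n^{d+2}(\log n)\,e^{-c_2n^{1/5}}\big),
\]
and the second term is negligible.\qed

\end{document}
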